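# Cycle Switch: Order-Optimal Time Series Release with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal local differential privacy (TLDP) protects a time series by moving its values in time instead of distorting them. The StaSwitch mechanism of Ye et al. does this without losing any value, but for window length $k$ and a large budget $\epsilon$ it misaligns each value by about $k^2e^{-\epsilon/2}$ timestamps on average, and its $\delta$ cannot be chosen. We determine the optimal misalignment cost, up to an absolute constant, for all $k$, $\epsilon$ and $\delta$. Under pure TLDP it is of order $k/\epsilon$ for $\epsilon\le1$ and $\min\{ke^{-\epsilon/4},k^2e^{-\epsilon}\}$ for $\epsilon\ge1$. When $e^\epsilon\gg k^{4/3}$ we also obtain the exact leading constant. Two efficient mechanisms, SortSwitch and CycSwitch, attain these costs with a lookahead that is also optimal up to a constant. The lower bounds hold for data-dependent mechanisms and extend to mechanisms that drop or repeat values.

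## I. Introduction

Meter readings, medical signals and prices are often useful only when reported exactly, and their sensitive part is the time at which each value occurred. TLDP [1] is designed for such data. It requires that exchanging two values fewer than $k$ timestamps apart barely changes the distribution of the release.

The mechanisms of [1] may drop or repeat values. Ye, Hu, Huang, Au and Xue [2] avoid this by releasing a permutation of the input, so that misalignment is the only cost. Their main theorem gives privacy parameters for such a mechanism, StaSwitch. It leaves three issues open.

First, for large budgets the theorem sets the switching probability $q$ to order $e^{-\epsilon/2}$, which gives a cost of order $k^2e^{-\epsilon/2}$. No lower bound shows whether this is necessary. Second, $\delta$ is determined by $\epsilon$ and $k$, is of order $q$, and cannot be zero. Third, the guarantee concerns single outputs and not events. We show in Section V-B that it does not hold for events.

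This paper resolves the three issues. Our contributions are as follows.

- We design two mechanisms that never lose a value and together achieve any prescribed $(\epsilon,\delta)$, including $\delta=0$, under the standard definition with events.
- We prove matching lower bounds. The optimal cost per value is
$$\Theta\!\left((1-\delta)\min\left\{\frac k\delta,\ \frac{k}{\sinh(\epsilon/4)},\ \frac{k^2}{e^\epsilon-1}\right\}\right),$$
and the optimal bound on how far a value can move is $\Theta\big(\frac k\epsilon\ln(1+\frac{e^\epsilon-1}{\delta})\big)$. One mechanism attains both (Theorem 12). At $\epsilon=2\ln k$, for example, the cost falls from order $k$ for StaSwitch to order $1$.
- We improve StaSwitch within its own window, where no value moves more than $k-1$ timestamps. For $e^\epsilon\ge8(k-1)$ we obtain cost $O(k^2e^{-\epsilon})$, with $\delta$ within a factor $4$ of the least possible. For smaller budgets, every mechanism with that window has $\delta>1/11$.

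Section II defines the problem. Sections III and IV present SortSwitch and CycSwitch. Section V proves the lower bounds and the main theorem. Section VI evaluates the bounds numerically, Section VII discusses related work, and Section VIII concludes.

## II. Problem Definition and Preliminaries

### A. Problem Definition

The input is a real-valued series $S=(S_1,\dots,S_n)$ and the release is $R=(R_1,\dots,R_n)$. A mechanism is **lossless** if $R_{\pi(i)}=S_i$ for a random permutation $\pi$ of $[n]$, which may depend on $S$. Its **cost** is the supremum over $S$ of $\frac1n\sum_i\mathbb E|\pi(i)-i|$. This is the misalignment cost of [2] with unit price $D=1$.

A lossless mechanism has **radius** $L$ if $|\pi(i)-i|\le L$ always. If $\pi$ is drawn independently of $S$, such a mechanism can release $R_t$ at time $t+L$. RanSwitch, the baseline of [2], has unbounded delays, and StaSwitch has radius $k-1$.

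### B. Local Differential Privacy in Temporal Setting

Throughout, $k\ge2$, $\epsilon>0$ and $0\le\delta<1$. We write $K=k-1$. Two series are neighbors if they differ by exchanging the values at timestamps $i,j$ with $0<|i-j|\le K$.

**Definition (TLDP).** A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-TLDP if, for all neighbors $S,S'$ and all events $O$,
$$\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta. \tag{1}$$

In [2], (1) is required only when $O$ is a single output. The two definitions agree for lossless mechanisms when $\delta=0$. For $\delta>0$ the single-output version is much weaker, because on a long series of distinct values every output may have probability below $\delta$. Our mechanisms satisfy both versions. Our lower bounds concern (1).

Let $C^*(k,\epsilon,\delta)$ be the upper limit, as $n\to\infty$, of the infimum cost of lossless $(\epsilon,\delta)$-TLDP mechanisms. Put
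$$b=e^{-\epsilon/4},\qquad \mu=\frac{K}{2\sinh(\epsilon/4)}=\frac{Kb}{1-b^2},$$
$$H=\min\left\{\frac K\delta,\ \mu,\ \frac{K(K+1)}{e^\epsilon-1}\right\},\qquad \Lambda=\frac1\epsilon\ln\Big(1+\frac{e^\epsilon-1}\delta\Big),$$
where $1/0=\infty$. We have $1<\Lambda\le1/\delta$, the upper bound by Bernoulli's inequality.

### C. Reduction to Allocations

For a map $\pi$ on $[n]$, let $\pi^{ij}$ be $\pi$ with $\pi(i)$ and $\pi(j)$ exchanged. Consider the condition
$$\Pr[\pi\in T]\le e^\epsilon\Pr[\pi^{ij}\in T]+\delta\quad\text{for all sets }T\text{ and all }0<|i-j|\le K. \tag{2}$$

**Lemma 1.** (a) If a random permutation $\pi$ is independent of $S$ and satisfies (2), then the release $R_{\pi(i)}=S_i$ satisfies $(\epsilon,\delta)$-TLDP.

(b) Let $\mathcal A$ be any $(\epsilon,\delta)$-TLDP mechanism, and let $S$ be a uniformly random ordering of $n$ fixed distinct values. Set $\pi(i)=t$ if $S_i$ occurs in $\mathcal A(S)$ exactly once, at timestamp $t$, and set $\pi(i)=\bot$ otherwise. Then $\pi$ satisfies (2).

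*Proof.* Let $S'$ be $S$ with entries $i$ and $j$ exchanged. For (a), applying $\pi$ to $S'$ gives the same release as applying $\pi^{ij}$ to $S$.

For (b), write $\pi_{S,R}$ for the map determined by input $S$ and release $R$. Then $\pi_{S,R}=(\pi_{S',R})^{ij}$. For fixed $S$, (1) gives
$$\Pr[\pi_{S,\mathcal A(S)}\in T]\le e^\epsilon\Pr[(\pi_{S',\mathcal A(S')})^{ij}\in T]+\delta.$$
Now average over $S$, noting that $S'$ is also uniform. ∎

To verify (2), it suffices to show that outside an event of probability at most $\delta$, the exchange multiplies the probability mass or density by at least $e^{-\epsilon}$.

## III. SortSwitch: A Mechanism for Small and Moderate Budgets

SortSwitch adds independent noise to the timestamps and releases the values in the resulting order.

### A. Perturbation Protocol

Let $\gamma=b/(1+b)$ and $r=\lceil2\Lambda\rceil$, with $r=\infty$ if $\delta=0$. The *level* of a real number $z$ is $\ell(z)=\lceil|z|/K-\gamma\rceil\ge0$. Let $f$ be the density proportional to $b^{2\ell(z)}$ on $\{\ell(z)\le r\}$.

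For $r=\infty$ this is the staircase density of Geng and Viswanath with sensitivity $K$ and budget $\epsilon/2$. Its mean absolute value is $\mu$ [3, Theorem 4]. Truncation can only reduce this mean.

> **Algorithm 1 (SortSwitch).**
> 1. Give $S_i$ the key $Y_i=i+Z_i$, where the $Z_i$ are independent with density $f$.
> 2. Let $\pi(i)$ be the rank of $Y_i$, and release $R_{\pi(i)}=S_i$.

### B. Privacy Analysis

**Theorem 2.** SortSwitch satisfies $(\epsilon,\delta)$-TLDP and has radius $7K\Lambda$.

*Proof.* Let $0<j-i\le K$. Exchanging $Y_i$ and $Y_j$ turns $\pi$ into $\pi^{ij}$. It replaces the noises $Z_i,Z_j$ by $Z_j+(j-i)$ and $Z_i-(j-i)$. Each shift raises a level by at most one. So the joint density is multiplied by at least $b^4=e^{-\epsilon}$, unless a shifted noise leaves the support.

That requires $r<\infty$, and either $Z_j$ in the positive half of level $r$ or $Z_i$ in its negative half. The probability is at most
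$$\frac{b^{2r}}{\gamma+b^2+\dots+b^{2r}}\le\frac{e^{\epsilon/2}-1}{e^{r\epsilon/2}-1}\le\delta,$$
since $e^{r\epsilon/2}-1\ge(e^\epsilon-1)/\delta$. Lemma 1(a) now gives privacy.

For the radius, we use
$$\pi(i)-i=\#\{j>i:Y_j<Y_i\}-\#\{j<i:Y_j>Y_i\}. \tag{3}$$
Every $j$ counted here satisfies $|j-i|\le2(r+\gamma)K\le(2r+1)K\le7K\Lambda$. ∎

For $\delta>0$ and $L=\lfloor 7K\Lambda\rfloor$, the value $R_t$ is the unreleased value with the smallest key among $S_1,\dots,S_{t+L}$. A heap finds it in $O(\log L)$ time.

### C. Utility Analysis

**Theorem 3.** For every $n$, the cost of SortSwitch is at most $\min\{2\mu,7K/\delta\}$. As $n\to\infty$, it is also at most $\mu+\frac12+\sqrt{\mu+\frac12}+o(1)$.

*Proof.* The cost is at most the radius, and $7K\Lambda\le7K/\delta$. Matching in sorted order minimizes total distance on the line, so $\sum_i|Y_i-\pi(i)|\le\sum_i|Y_i-i|$. The triangle inequality then gives $\sum_i|\pi(i)-i|\le2\sum_i|Z_i|$, which proves the bound $2\mu$.

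For the last bound, extend the keys to all integer indices, and let $X_i$ be the right side of (3) for the extended keys. Put $t_m=\sum_{d\ge m}\Pr[Z_1-Z_2>d]$, which tends to $0$. Then $\mathbb E|\pi(i)-i-X_i|\le t_i+t_{n+1-i}$, and the average of this over $i$ tends to $0$. It remains to bound $\mathbb E|X_i|$.

Let $Z$ have density $f$, and let $G(x)=\Pr[Z>x]$. Condition on $Z_i=z$. By symmetry we may take $z\ge0$. Then $X_i$ is a signed sum of independent indicators, with mean
$$\sum_{d\ge1}\big(G(d-z)-G(d+z)\big)=\frac12\sum_{d\ne0}\Pr[|Z-d|\le z]\in\big[0,z+\tfrac12\big].$$
The function $G(|x|)$ is unimodal, with maximum $\frac12$ and integral $\mathbb E|Z|\le\mu$. So the conditional variance is at most $\sum_{d\in\mathbb Z}G(|d-z|)\le\mu+\frac12$. Hence $\mathbb E|X_i|\le\mu+\frac12+\sqrt{\mu+\frac12}$. ∎

## IV. CycSwitch: A Mechanism with Cycle Switches

SortSwitch pays $\epsilon/2$ for each of two exchanged values, although one exchange moves both. For large budgets it is better to pay per switch. A cycle of length $s+1$ is a product of $s$ switches, so CycSwitch penalizes a cycle by $s$, together with the lengths of its steps.

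### A. Perturbation Protocol

The parameters are $u\in[e^{-\epsilon/2},1]$ and $r\in\{1,2,\dots,\infty\}$. For integers $z$, let $g(z)=u^{\lceil|z|/K\rceil}$ if $|z|\le rK$, and $g(z)=0$ otherwise. Put
$$\theta=e^{-\epsilon}u^{-2}\le1,\qquad \rho=\theta\sum_{z\ne0}g(z)=2K\theta(u+\dots+u^r).$$
We assume $\rho\le1/4$ throughout this section.

A cycle $C=(v_0,\dots,v_s)$ has weight
$$\lambda(C)=\theta^s\,g(v_0-v_s)\prod_{l=1}^sg(v_l-v_{l-1}).$$
In particular, fixed points have weight $1$. The weight of a permutation is the product of the weights of its cycles.

For $U\subseteq[n]$, let $Q(U)$ be the total weight of the permutations of $U$, and let $P_U$ be the distribution proportional to weight. Under $P_U$, the cycle through $v$ equals $C$ with probability
$$\lambda(C)\,Q(U\setminus C)/Q(U)\le\lambda(C). \tag{4}$$
Given $C$, the rest of the permutation has distribution $P_{U\setminus C}$.

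CycSwitch draws $\pi$ from $P_{[n]}$, one cycle at a time, without computing $Q$.

> **Algorithm 2 (CycSwitch).** Start with $U=[n]$. For $t=1,\dots,n$: if $t\in U$, add the cycle $\mathrm{Draw}(t,U)$ to $\pi$ and remove its elements from $U$. Then release $R_t=S_{\pi^{-1}(t)}$ once that value has arrived.
>
> $\mathrm{Draw}(v,U)$ repeats the following trial until one is not rejected.
> 1. Choose $s\ge0$ with probability $(1-\rho)\rho^s$. From $v_0=v$, take $s$ independent steps to get $v_1,\dots,v_s$. Each step equals $z\ne0$ with probability $\theta g(z)/\rho$.
> 2. Reject unless $v_0,\dots,v_s$ are distinct elements of $U$. Then reject with probability $1-g(v_0-v_s)$.
> 3. For $l=1,\dots,s$, call $\mathrm{Draw}(v_l,U\setminus\{v_0,\dots,v_{l-1}\})$ as a test, and reject unless it returns a fixed point.
> 4. Return $(v_0,\dots,v_s)$.

**Lemma 4.** $\mathrm{Draw}(v,U)$ returns the cycle through $v$ with its exact distribution under $P_U$. It makes at most $12/5$ trials in expectation, including those in recursive calls.

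*Proof.* We use induction on $|U|$. A trial reaches step 3 with a given cycle $C$ with probability $(1-\rho)\lambda(C)$. By induction, test $l$ passes with probability
$$Q(U\setminus\{v_0,\dots,v_l\})/Q(U\setminus\{v_0,\dots,v_{l-1}\}).$$
The product telescopes, so a trial returns $C$ with probability $(1-\rho)\lambda(C)Q(U\setminus C)/Q(U\setminus\{v\})$. As a function of $C$, this is proportional to the probability in (4).

A trial with $s=0$ always succeeds, so the expected number of top-level trials is at most $1/(1-\rho)\le4/3$. Each makes at most $\mathbb Es=\rho/(1-\rho)\le1/3$ recursive calls in expectation. By Wald's identity, the expected total is at most $\frac43(1+\frac13\cdot\frac{12}5)=\frac{12}5$. ∎

CycSwitch therefore uses $O(1)$ expected arithmetic and set operations per value.

### B. Allocating Probability Distribution

**Lemma 5.** For every $i$ and $0<|z|\le rK$,
$$\Pr[\pi(i)=i+z]\le\frac{e^{-\epsilon}u^{\lceil|z|/K\rceil-1}}{1-\rho}.$$

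*Proof.* Sum (4) over the cycles with $v_0=i$ and $v_1=i+z$. The closing step has weight at most $u$. Summing freely over the other $s-1$ steps shows that cycles of length $s+1$ contribute at most $\theta u\,g(z)\rho^{s-1}$. Now sum over $s\ge1$ and use $\theta u=e^{-\epsilon}/u$. ∎

### C. Privacy Analysis

**Theorem 6.** CycSwitch has radius $rK$ and satisfies $(\epsilon,\delta_r)$-TLDP, where $\delta_\infty=0$ and, for finite $r$,
$$\delta_r=\frac{2Ke^{-\epsilon}u^{r-1}}{1-\rho}.$$

*Proof.* The weight of $\pi$ is $\theta^{n-\mathrm{cyc}(\pi)}\prod_l g(\pi(l)-l)$, where $\mathrm{cyc}$ counts cycles. This gives the radius.

Let $0<j-i\le K$. Passing from $\pi$ to $\pi^{ij}$ changes the number of cycles by one, and changes two displacements by at most $K$ each. So the weight is multiplied by at least $\theta u^2=e^{-\epsilon}$, unless a new displacement exceeds $rK$ in absolute value.

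That requires $r<\infty$, and either $\pi(j)-j>(r-1)K$ or $\pi(i)-i<-(r-1)K$. Each event covers $K$ possible displacements, so by Lemma 5 their union has probability at most $\delta_r$. Apply Lemma 1(a). ∎

### D. Utility Analysis

**Theorem 7.** The cost of CycSwitch is at most
$$\frac{K(K+1)e^{-\epsilon}}{1-\rho}\sum_{l=1}^r(2l-1)u^{l-1}.$$

*Proof.* The sum of $|z|$ over the integers with $\lceil|z|/K\rceil=l$ is $2(l-1)K^2+K(K+1)\le(2l-1)K(K+1)$. Apply Lemma 5. ∎

**Corollary 8.** (a) If $e^\epsilon\ge8K$, then CycSwitch with $u=r=1$ has radius $K$, and
$$\delta_1=\frac{2K}{e^\epsilon-2K},\qquad \text{cost}\le\frac{K(K+1)}{e^\epsilon-2K}.$$

(b) Suppose $\rho_0:=2Kb^3/(1-b)\le1/4$. For any $\delta$, CycSwitch with $u=b$ and $r=\lceil4\Lambda\rceil$ satisfies $(\epsilon,\delta)$-TLDP, has radius $5K\Lambda$, and has cost at most
$$\frac{1+b}{(1-b)^2(1-\rho_0)}\,K(K+1)e^{-\epsilon}\le8K(K+1)e^{-\epsilon}.$$

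*Proof.* In (a), $\rho=2Ke^{-\epsilon}$, and we substitute into Theorems 6 and 7.

In (b), $\theta=b^2$ and $\rho\le\rho_0$. The hypothesis forces $b\le1/2$, so $e^\epsilon\ge2$. Hence
$$\delta_r\le b^r\rho_0/(1-\rho_0)\le e^{-\epsilon\Lambda}\le\delta.$$
The cost bound follows from $\sum_{l\ge1}(2l-1)b^{l-1}=(1+b)/(1-b)^2$. ∎

*Infinite series.* Both mechanisms also run with $n=\infty$. Use the same random choices for all $n$. In SortSwitch, almost surely only finitely many keys lie below any given number. In CycSwitch, the first $t$ outputs need finitely many trials almost surely, by Lemma 4 and Fatou's lemma. In both cases the first $t$ outputs agree with those for all large finite $n$. So (1) holds for events that depend on finitely many outputs, and by approximation for all events.

## V. Optimality of the Mechanisms

Let $\mathcal A$ be any $(\epsilon,\delta)$-TLDP mechanism, and let $\pi$ be as in Lemma 1(b). Define
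$$\beta_i=\Pr[\pi(i)=\bot],\qquad\beta=\frac1n\sum_i\beta_i,\qquad c=\frac1n\sum_i\mathbb E\big[|\pi(i)-i|\,;\ \pi(i)\ne\bot\big].$$
Thus $\beta$ is the expected fraction of missing or repeated values. For a lossless mechanism, $\beta=0$ and $c$ is at most the cost.

### A. Lower Bound on the Cost

We divide time into cells and test whether two values stayed in their own cells. A mechanism could defeat this test by exchanging many values between the two cells at once. The test therefore also checks that the traffic between the cells is small.

**Lemma 9.** Let $w,h\ge1$ be integers, let $\sigma\in\{0,w\}$, and put
$$\kappa=\min\{1,\tfrac12+\tfrac1h\}\,we^{\epsilon/2}+\tfrac{h+1}4e^\epsilon,\qquad J=K(K+w)/w.$$
Then
$$\Big(1-\delta-2\beta-\frac Kn\Big)\sum_{m=1}^K(m-\sigma)_+\le
\begin{cases}(J+\kappa)\,c,&\sigma=0,\\ \max\{J,\kappa\}\,c,&\sigma=w.\end{cases}$$

*Proof.* Fix an offset $a\in\{0,\dots,w-1\}$. The *cells* are the level sets in $[n]$ of $\varphi(x)=w\lfloor(x+a)/w\rfloor$. Put
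$$d(x,y)=|\varphi(x)-\varphi(y)|,\qquad\omega(x,y)=(d(x,y)-\sigma)_+.$$
Let $d_i=d(i,\pi(i))$, with $d_i=0$ if $\pi(i)=\bot$. The probability that $\pi(i)$ is not in the cell of $i$ is $x_i=\beta_i+\Pr[d_i\ge w]$.

*Step 1: two cells.* Fix distinct cells $A,B$. Let $I$ be the set of pairs $(i,j)\in A\times B$ with $|i-j|\le K$, so $|I|\le w^2$. Let $s=s(\pi)$ count the indices that $\pi$ sends from $A$ to $B$ or from $B$ to $A$. For $(i,j)\in I$ and an integer $\tau\ge1$, let
$$T=\{\pi:\ \pi(i)\in A,\ \pi(j)\in B,\ s(\pi)<\tau\}.$$
Then $\Pr[\pi\in T]\ge1-x_i-x_j-\Pr[s\ge\tau]$.

Also, $\pi^{ij}\in T$ exactly when $\pi(i)\in B$, $\pi(j)\in A$ and $s(\pi)\le\tau+1$. For a given $\pi$, at most $s^2/4$ pairs satisfy the first two conditions. Summing (2) over $I$ gives
$$\sum_{I}(1-\delta-x_i-x_j)\le\mathbb E\Big[w^2\mathbf 1[s\ge\tau]+\tfrac14e^\epsilon s^2\,\mathbf 1[s\le\tau+1]\Big].$$

Average this over the $h$ consecutive integers $\tau$ starting at $\lceil2we^{-\epsilon/2}\rceil$. For each of them, the first term in the expectation is at most $\frac12we^{\epsilon/2}s$, and the second is at most $(\frac12we^{\epsilon/2}+\frac{h+1}4e^\epsilon)s$. For a given $s$, both indicators equal $1$ for at most $\min\{h,2\}$ of these thresholds. Hence
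$$\sum_I(1-\delta-x_i-x_j)\le\kappa\,\mathbb Es. \tag{5}$$

*Step 2: all cells.* The weight $\omega$ is constant on $A\times B$ and is zero within a cell. Multiply (5) by this weight and sum over unordered pairs of cells:
$$\sum_{0<j-i\le K}\omega(i,j)(1-\delta-x_i-x_j)\le\kappa\sum_i\mathbb E(d_i-\sigma)_+.$$
For each $i$,
$$\sum_{0<|j-i|\le K}\omega(i,j)\le\sum_{m=1}^Kd(i-m,i+m)\le\sum_{m=1}^K(2m+w-1)=Jw.$$
Therefore
$$\sum_{0<j-i\le K}\omega(i,j)(1-\delta-\beta_i-\beta_j)\le\sum_i\mathbb E\big[Jw\,\mathbf 1[d_i\ge w]+\kappa(d_i-\sigma)_+\big]. \tag{6}$$
Since $d_i$ is a multiple of $w$, the bracket is at most $(J+\kappa)d_i$ if $\sigma=0$, and at most $\max\{J,\kappa\}d_i$ if $\sigma=w$.

*Step 3: a random offset.* Take $a$ uniform and independent of $\pi$. Then $d(x,y)$ has mean $|x-y|$ and lies on two consecutive multiples of $w$. The function $(\cdot-\sigma)_+$ is linear between them, so $\omega(x,y)$ has mean $(|x-y|-\sigma)_+$.

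The left side of (6) therefore has mean at least $\big((1-\delta)(n-K)-2\beta n\big)\sum_{m=1}^K(m-\sigma)_+$. The mean of $\sum_id_i$ is $nc$. Divide by $n$. ∎

**Theorem 10.** Every $(\epsilon,\delta)$-TLDP mechanism satisfies
$$c\ge\Big(1-\delta-2\beta-\frac Kn\Big)\frac{K(K+1)}{e^\epsilon+2e^{\epsilon/2}+4Ke^{\epsilon/4}+2K}. \tag{7}$$
Moreover, $c\ge(1-\delta-2\beta)H/32-o(1)$ as $n\to\infty$.

*Proof.* Apply Lemma 9 with $\sigma=0$, $h=1$ and $w=\lceil Ke^{-\epsilon/4}\rceil$. Then $J\le Ke^{\epsilon/4}+K$ and $\kappa\le Ke^{\epsilon/4}+e^{\epsilon/2}+e^\epsilon/2$, which gives (7).

For the second claim we may assume $1-\delta-2\beta>0$. Put $\eta=\epsilon/2+\delta$. Both $\delta$ and $\epsilon/2\le2\sinh(\epsilon/4)$ are at most $K/H$, so $\eta\le2K/H$.

*Case $\eta>1/2$.* Here $1/K<4/H$. Use $2e^{\epsilon/2}\le e^\epsilon+1$ and $e^{\epsilon/4}\le2\sinh(\epsilon/4)+1$. The denominator in (7) is then at most $2(e^\epsilon-1)+(K+1)(8\sinh(\epsilon/4)+6)$. Divided by $K(K+1)$, this is at most $2/H+4/H+6/K\le30/H$.

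*Case $\eta\le1/2$.* Apply (2) to an event in one direction and to its complement in the other, and add. This shows that $\pi(i)$ and $\pi(i+K)$ have total variation distance at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le\eta$.

Let $m=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. The laws of $\pi(i)$ and $\pi(i+mK)$ can be coupled to agree with probability at least $1/2$. With probability at least $1/2-\beta_i$ they agree on a timestamp, and then the two displacements total at least $mK$. Summing over $i\le n-mK$ gives
$$2nc\ge mK\big((n-mK)/2-\beta n\big).$$
Thus $c\ge(1-2\beta)K/(16\eta)-o(1)\ge(1-2\beta)H/32-o(1)$. ∎

In the full cost model of [2], missing and repeated values have prices $M$ and $N$. Theorem 10 bounds the total cost per value of any mechanism from below by $(1-\delta)\min\{DH/32,\,M/2,\,N/2\}-o(1)$.

### B. Lower Bound on the Radius

**Theorem 11.** Let a lossless $(\epsilon,\delta)$-TLDP mechanism have finite radius $L$.

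(a) If $n>2L+K$, then $\delta>0$ and $L\ge K\Lambda/4$.

(b) If $L=K$ and $n>3K$, then $\delta\ge K/(e^\epsilon+3K)$.

*Proof.* (a) Put $m=\lfloor2L/K\rfloor+1$ and $p_l=\Pr[\pi(1+lK)\le1+L]$. Then $p_0=1$ and $p_m=0$, and (2) gives $p_l\le e^\epsilon p_{l+1}+\delta$. Hence $1\le\delta(e^{m\epsilon}-1)/(e^\epsilon-1)$. So $\delta>0$ and $m\ge\Lambda>1$. Therefore $2L/K\ge m-1\ge m/2\ge\Lambda/2$.

(b) Let $K<j\le n-K$. The events $\pi(j+K)<j$ and $\pi(j-K)>j$ are impossible. By (2), each of $\pi(j)<j$ and $\pi(j)>j$ has probability at most $\delta$. For $i=K+1$ and $i<j\le i+K$, we get
$$1-2\delta\le\Pr[\pi(j)=j]\le e^\epsilon\Pr[\pi(i)=j]+\delta.$$
Summing over $j$ gives $K(1-3\delta)\le e^\epsilon\Pr[\pi(i)>i]\le e^\epsilon\delta$. ∎

By (b), the $\delta_1$ of Corollary 8(a) is at most $11/3$ times the least $\delta$ possible with radius $K$. When $e^\epsilon<8K$, that radius forces $\delta>1/11$.

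Part (b) also applies to StaSwitch. For $k=10$ and $\epsilon=2$ it gives $\delta\ge0.26$, whereas the value in [2] is at most $q\le1/9$. So the guarantee in [2] does not extend from single outputs to events.

### C. The Optimal Cost

**Theorem 12 (Main theorem).** (a) For all $k\ge2$, $\epsilon>0$ and $0\le\delta<1$,
$$\tfrac1{32}(1-\delta)H\ \le\ C^*(k,\epsilon,\delta)\ \le\ 160(1-\delta)H.$$
The upper bound is attained for every $n$ by a mechanism of radius $14K\Lambda$. For large $n$, no lossless $(\epsilon,\delta)$-TLDP mechanism has radius below $K\Lambda/4$.

(b) If $e^\epsilon/k^{4/3}\to\infty$, then, uniformly in $\delta$,
$$C^*=(1+o(1))\,(1-\delta)\,k(k-1)e^{-\epsilon}.$$

(c) If $\epsilon\to\infty$ and $e^\epsilon/k^{4/3}\to0$, then, uniformly in $\delta$,
$$\frac1{\sqrt2}-o(1)\le\frac{C^*}{(1-\delta)ke^{-\epsilon/4}}\le1+o(1).$$

*Proof.* (a) The lower bounds are Theorems 10 and 11(a). We first construct a mechanism of cost at most $40H$ and radius $7K\Lambda$.

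If $H$ equals $K/\delta$ or $\mu$, use SortSwitch and Theorem 3. Otherwise $H=K(K+1)/(e^\epsilon-1)$. If $\rho_0\le1/4$, use Corollary 8(b). If $\rho_0>1/4$, then
$$\frac\mu H=\frac{1+b^2}{(K+1)b^3}\le20.$$
Indeed, for $b\le1/2$ we have $Kb^3>1/16$, and for $b>1/2$ the ratio is at most $8$. So SortSwitch has cost at most $40H$. This proves (a) for $\delta\le1/2$.

Now note that if a permutation satisfies (2) with $\delta_0$, then replacing it by the identity with probability $p$ gives (2) with $p+(1-p)\delta_0$. The cost is multiplied by $1-p$. For $\delta>1/2$, take $\delta_0=1/2$ and $p=2\delta-1$. Replacing $\delta$ by $1/2$ at most doubles $H$ and $\Lambda$, which gives the stated constants.

(b) The same mixture with $\delta_0=0$ gives $C^*(k,\epsilon,\delta)\le(1-\delta)C^*(k,\epsilon,0)$. Here $b\to0$ and $\rho_0\to0$, so Corollary 8(b) gives the upper bound. The denominator in (7) is $(1+o(1))e^\epsilon$, which gives the lower bound.

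(c) Here $\mu\sim ke^{-\epsilon/4}\to\infty$, so Theorem 3 and the same mixture give the upper bound.

For the lower bound, apply Lemma 9 with $\sigma=w=\lceil\sqrt2Ke^{-\epsilon/4}\rceil$, and let $h\to\infty$ slowly enough that $he^\epsilon=o(Ke^{\epsilon/4})$. Then $w\to\infty$ and $w=o(K)$. Both $J$ and $\kappa$ are asymptotic to $Ke^{\epsilon/4}/\sqrt2$, and $\sum_{m=1}^K(m-w)_+\sim K^2/2$. The bound follows. ∎

## VI. Numerical Evaluation

The table compares our bounds with the costs that [2] reports for $k=10$. The first two rows are their measurements. The other rows evaluate our formulas, with upper bounds rounded up and lower bounds rounded down. We ran no experiments.

| $\epsilon$ | 7 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|
| Threshold mechanism [1] | 2.00 | 1.00 | 1.00 | 1.00 | 1.00 |
| StaSwitch [2] | 1.77 | 1.24 | 0.54 | 0.21 | 0.08 |
| CycSwitch, radius $K$ (Cor. 8(a)) | 0.084 | 0.031 | 0.0041 | $5.6\cdot10^{-4}$ | $7.5\cdot10^{-5}$ |
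| CycSwitch, $\delta=0$ (Cor. 8(b)) | 0.16 | 0.049 | 0.0054 | $6.5\cdot10^{-4}$ | $8.3\cdot10^{-5}$ |
| Lower bound (7), $\delta=0$ | 0.064 | 0.026 | 0.0039 | $5.4\cdot10^{-4}$ | $7.4\cdot10^{-5}$ |

In the third row, $\delta$ is at most one fifth of the entry. With the same radius as StaSwitch, CycSwitch lowers the cost by a factor between about 20 and about 1000.

At small budgets and small $\delta$, our mechanisms move values further than StaSwitch does. Theorems 10 and 11 show that this is unavoidable under (1), up to constant factors.

## VII. Related Work

**Temporal perturbation.** TLDP was introduced in [1]. The closest work is [2], from which we take the switch operation, the cost model and the goal of a lossless release. Later TLDP papers address anomaly detection [4] and trajectories [5]. We know of no earlier lower bound on the cost that covers all TLDP mechanisms.

**Privacy of order and timing.** Meehan et al. [6] protect the order within groups by sampling from a Mallows distribution. Xu, Sun and Cheng [7] study privacy for rankings. Goldberg, Fanti and Shah [8] add random delays, including staircase delays, to hide the batching of tasks. These works use different neighbor relations.

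**Techniques.** Ranking by noisy scores goes back to Thurstone [9]. The noise in SortSwitch comes from [3], and truncating noise to obtain approximate privacy is a known device [10]. CycSwitch is an exponential mechanism [11] whose distribution is a spatial random permutation with cycle weights [12]. Perfect simulation of such permutations by a different method appears in [13], and our sampler follows the recursive idea of Anand and Jerrum [14]. The chaining arguments in Theorems 10 and 11(a) are standard group privacy arguments. The use of cycle weights for TLDP and the traffic test of Lemma 9 are, to our knowledge, new.

## VIII. Conclusion

We have determined, up to absolute constants, the optimal cost and radius of lossless time series release under TLDP for all privacy parameters. SortSwitch and CycSwitch together attain both. For large budgets the cost decays as $k^2e^{-\epsilon}$, compared with $k^2e^{-\epsilon/2}$ for StaSwitch, and CycSwitch attains the exact leading constant.

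The exact constant remains open when $e^\epsilon=O(k^{4/3})$. Our lower bounds use series of distinct values, so smaller costs may be possible over small alphabets.
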